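\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cJ}{\mathcal{J}}

\title{\bf The Finite-Sample Minimax Risk of Locally Private Linear Regression with Bounded Data, and a Self-Tuning Mallows-Weighted SGD}
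\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Locally private stochastic gradient descent (SGD) often bounds its gradients with Mallows weights. We ask which weights should be used and whether any other protocol can do better. We consider well-specified linear regression, with responses and linear predictors bounded by one and individual Gaussian privacy budgets $\mu_i\le1$. For every covariate distribution, dimension, sample size, quadratic loss and centered ellipsoid of parameters, the minimax risk over all interactive protocols lies between $\omega/100$ and $5\omega$, where $\omega$ is an explicit matrix modulus of continuity. For Euclidean loss on the unit ball,
\[
\omega=\min\Big\{1,\frac{\Gamma^2}{S}\Big\},\qquad S=\sum_i\mu_i^2,\qquad
\frac1\Gamma=\min_{\Omega\succeq0,\ \tr\Omega=1}\E\|\Omega^{3/2}X\|.
\]
Earlier design-specific finite-sample characterizations were one-dimensional or tight only up to powers of the dimension $d$. For this loss we also give a one-pass SGD that learns its own Mallows weights and uses no knowledge of the covariate distribution. Its risk is at most $C\Gamma^2/S$ whenever $S\ge C\Gamma^2\log^2(2d)$, with $C$ universal. The same rate is optimal and attainable for logistic regression on the unit ball once $S\ge C\Gamma^{12}$.
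\end{abstract}

\section{Introduction}

Under local differential privacy (LDP), each person randomizes a record before the analyst sees it. No curator has to be trusted, but the loss of accuracy is large \citep{djw}. It therefore matters a great deal what each person is asked to randomize.

For data that arrive in a stream, a natural request is one noisy gradient. \citet{shi} analyze the resulting one-pass algorithm, LDP-SGD, and its averaged version, allowing each user a personal budget. Following \citet{avella}, they bound the gradient by a Mallows weight, which is a multiplier that depends only on the covariate \citep{hampel}. Unlike clipping, such a weight leaves the target of a well-specified regression unchanged. Their analysis gives non-asymptotic upper bounds for a fixed weight and isotropic noise. It leaves open which weight is best and how far the algorithm is from the best private protocol.

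Worst-case minimax theory cannot answer these questions, because the answers depend on the \emph{design}, that is, the distribution of the covariates. Theory for individual instances is well developed for scalar targets. \citet{rohde} and \citet{duchiruan} show that the risk is governed by a modulus of continuity in total variation, and \citet{steinberger} finds the efficient asymptotic variance for a scalar parameter. The closest work on vector regression is by \citet{chen}. They characterize the risk for an arbitrary bounded design through a matrix fixed-point equation, and they give a weighted estimator that adapts to the design. Their upper and lower bounds differ by powers of the dimension. This gap cannot be closed by a sharper analysis: Section~\ref{sec:ex} shows that their complexity measure can exceed the true risk by a factor of order $d$.

We determine the risk with no loss in the dimension. Throughout, the budgets are public and at most one. Our contributions are the following.
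\begin{enumerate}
\item For bounded, well-specified linear regression over an ellipsoid, we give a formula for the minimax risk that is correct within a factor of $500$ for every design, dimension, sample size and quadratic loss (Theorem~\ref{thm:minimax}). The lower bound allows any amount of interaction and any number of passes. When the design is known, one Mallows-weighted gradient per user attains the upper bound.
\item For Euclidean loss, with covariates and parameter in the unit ball, we give a one-pass SGD that does not know the design and has no tuning parameter that depends on it. It is optimal within a universal constant when the minimax risk is below $c/\log^2(2d)$, and within a factor $C\log^2(2d)$ always (Theorem~\ref{thm:adapt}). It also reports a valid bound on its own error.
\item We extend the rate to parameter balls of any radius and to logistic regression, under larger thresholds on the sample size (Corollaries~\ref{cor:radius} and~\ref{cor:glm}). We also show that two designs with the same second moments can have different rates of convergence.
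\end{enumerate}

Several ingredients come from earlier work. Without privacy, the near-optimality of linear estimators is proved by \citet{dlm}, \citet{jn} and \citet{pathak}. Factorization through a Hilbert space explains the optimality of Gaussian noise for private linear queries \citep{enu,nt}. The van Trees inequality \citep{gill} is applied to interactive LDP by \citet{barnes}, and weighting users by squared budgets is standard in mean estimation \citep{aliak}. Weights of the form $1/\|Mx\|$, and the idea of learning $M$ privately, appear in \citet{chen}. The new elements here are the modulus $\omega$, the exponent $3/2$ in the weight, and a private recursion that tracks the error covariance at almost no extra cost.

Section~\ref{sec:pre} fixes the privacy model and Section~\ref{sec:meth} describes the estimators. Section~\ref{sec:thm} states the results, Section~\ref{sec:ex} works out examples, and Section~\ref{sec:con} concludes. Proofs are in the Appendix.

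\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_W^2=v^\top Wv$. The letters $c$ and $C$ denote positive universal constants unless we say otherwise.

\begin{definition}[Gaussian differential privacy, \citealp{dong}]
A randomized map is $\mu$-GDP in one of its arguments if, with the other arguments fixed, testing between any two values of that argument from the output is at least as hard as testing $N(0,1)$ against $N(\mu,1)$, at every level.
\end{definition}

\begin{definition}[Private local protocol]\label{def:prot}
A local protocol maps records $D_1,\dots,D_n$ to a transcript $Z$ whose conditional density, relative to a fixed measure, has the form $\prod_{i}k_i(Z,D_i)$. It is private with budgets $\mu_1,\dots,\mu_n$ if it is $\mu_i$-GDP in $D_i$ for each $i$.
\end{definition}

The product form arises whenever users speak in turn, any number of times, and each message depends only on the speaker's record, the speaker's coins and the public history. One collects in $k_i$ the conditional densities of the messages of user $i$. The budgets are nonrandom numbers in $(0,1]$, and we put
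\[
S=\sum_{i=1}^n\mu_i^2 .
\]

\begin{proposition}[\citealp{dong}]\label{prop:gdp}
Adding $N(0,(b/\mu)^2I)$ noise to a function whose range has Euclidean diameter at most $b$ is $\mu$-GDP. Post-processing preserves $\mu$-GDP. Under $\mu$-GDP, the two output laws being compared have $\chi^2$-divergence at most $e^{\mu^2}-1$.
\end{proposition}

\section{Methodology}\label{sec:meth}

The records $D_i=(X_i,Y_i)\in\R^d\times\R$ are independent copies of $(X,Y)$. The parameter set $\Theta\subset\R^d$ is compact, convex and symmetric about the origin, with nonempty interior.

\begin{condition}\label{con:1}
Almost surely, $|Y|\le1$ and $\sup_{\theta\in\Theta}|X^\top\theta|\le1$. Moreover $\E(Y\mid X)=X^\top\theta^*$ for some $\theta^*\in\Theta$.
\end{condition}

The design may be discrete, singular or arbitrarily ill-conditioned.

Suppose first that the design is known. The analyst publishes a $d\times d$ matrix $M$, which defines the Mallows weight $w(x)=\min\{1,1/\|Mx\|\}$. With a second matrix $K$ and independent $\xi_i\sim N(0,I_d)$, the messages and the estimator are
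\begin{equation}\label{eq:linear}
Z_i=w(X_i)\,MX_iY_i+\frac2{\mu_i}\xi_i,\qquad \hat\theta_{M,K}=K\sum_{i=1}^n\frac{\mu_i^2}{S}Z_i .
\end{equation}
This is one preconditioned step from the origin along the average weighted gradient of the squared loss.

When the design is unknown we work in the Euclidean ball. We allow a misspecification $\zeta\ge0$, which will be used for nonlinear models.

\begin{condition}\label{con:2}
Almost surely, $\|X\|\le1$, $|Y|\le1$ and $|\E(Y\mid X)-X^\top\theta^*|\le\zeta$, where $\|\theta^*\|\le1$.
\end{condition}

The algorithm keeps an iterate $\theta_i$ and a positive definite matrix $\Omega_i$, which tracks the covariance of the error. Start from $\theta_0=0$ and $\Omega_0=I$, and let $p=2+\lceil\log d\rceil$. Before user $i$ arrives, the analyst publishes $\theta=\theta_{i-1}$ and $\Omega=\Omega_{i-1}$. Let $T=\tr\Omega$, and let $\sigma_1^2\ge\dots\ge\sigma_d^2$ be the eigenvalues of $\Omega$. The user computes
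\[
\phi_i=\frac{\Omega^{3/2}X_i}{\|\Omega^{3/2}X_i\|},\qquad H_i=\phi_iX_i^\top\Omega^{1/2},
\]
with $\phi_i=0$ if $X_i=0$, and sends
\begin{equation}\label{eq:msg}
g_i=\phi_i(X_i^\top\theta-Y_i)+\frac{3(1+\|\theta\|)}{\mu_i}\xi_i,\qquad N_i=H_i+H_i^\top+\Xi_i .
\end{equation}
Here $\Xi_i$ is a fresh symmetric noise matrix. In the eigenbasis of $\Omega$, its entries $(j,k)$ with $j\le k$ are independent $N(0,36\sigma_k^2/\mu_i^2)$. The analyst sets
\[
\eta_i=\frac{\mu_i^2}{20\sqrt{S(1+T)}},\qquad v_i=\frac{\eta_i^2T}{\mu_i^2},
\]
and updates
\begin{equation}\label{eq:sgd}
\theta_i=\theta-\eta_i\Omega^{1/2}g_i,\qquad
\Omega_i=e^{c_0pv_i}\,\Omega^{1/2}\exp(-\eta_iN_i)\,\Omega^{1/2}.
\end{equation}
The universal constant $c_0$ is that of Lemma~\ref{lem:noise}. The output $\hat\theta_n$ is the projection of $\theta_n$ onto the unit ball.

\begin{remark}
The first recursion in \eqref{eq:sgd} is LDP-SGD for the squared loss with Mallows weight $1/\|\Omega^{3/2}x\|$, preconditioner $\Omega^2$, and noise covariance proportional to $\Omega$. The exponent has a simple origin. If the error has covariance $\Omega$ and the user multiplies the residual by a unit vector $\phi$, then the mean squared error falls by $2\eta_i\phi^\top\Omega^{3/2}X_i$ to first order. Our $\phi_i$ maximizes this for every value of $X_i$, so the choice needs no knowledge of the design.
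\end{remark}

\begin{theorem}\label{thm:priv}
Protocol \eqref{eq:linear} is private with budgets $\mu_1,\dots,\mu_n$ on records with $|y|\le1$. The same holds for \eqref{eq:msg}--\eqref{eq:sgd} on records with $\|x\|\le1$ and $|y|\le1$.
\end{theorem}

\section{Theoretical properties}\label{sec:thm}

\subsection{The minimax risk for a given design}

Fix a design, a set $\Theta$ and a nonzero matrix $W\succeq0$. The choice $W=I$ gives the parameter error, and $W=\E XX^\top$ gives the excess prediction risk. Define
\[
\mathcal R=\inf\ \sup\ \E\|\hat\theta-\theta^*\|_W^2 .
\]
The infimum is over all private local protocols and estimators, which may depend on the design. The supremum is over all $\theta^*$ and all conditional laws of $Y$ that satisfy Condition~\ref{con:1}.

Let $\cO$ be the set of matrices $\Omega$ with $0\preceq\Omega\preceq\E\vartheta\vartheta^\top$ for some random vector $\vartheta$ in $\Theta$. For the unit ball, $\cO=\{\Omega\succeq0:\tr\Omega\le1\}$. Our complexity measure is
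\begin{equation}\label{eq:omega}
\omega=\max\Big\{\tr(W\Omega):\ \Omega\in\cO,\ \ \E\|\Omega^{1/2}W\Omega X\|\le\frac{\tr(W\Omega)}{\sqrt S}\Big\}.
\end{equation}
Let $\|\cdot\|_\Theta$ be the norm with unit ball $\Theta$. Its Gaussian type-2 constant $\tau\ge1$ is given by $\tau^2=\max_{\Omega\in\cO}\E\|\Omega^{1/2}\xi\|_\Theta^2$, where $\xi\sim N(0,I_d)$. For every ellipsoid, $\tau=1$.

\begin{theorem}\label{thm:minimax}
Assume Condition~\ref{con:1}. For all $d$, $n$, $W$ and budgets in $(0,1]$,
\[
\frac{\omega}{100\,\tau^2}\ \le\ \mathcal R\ \le\ \inf_{M,K}\ \sup\ \E\|\hat\theta_{M,K}-\theta^*\|_W^2\ \le\ 5\omega .
\]
\end{theorem}

\begin{remark}\label{rem:minimax}
The theorem has the following consequences.
\begin{itemize}
\item \textbf{Scalar theory:} For $\Omega=hh^\top$ with $\|h\|_W>0$, the objective in \eqref{eq:omega} is $\|h\|_W^2$ and the last constraint is $\E|h^\top X|\le S^{-1/2}$. Rank-one matrices thus give the total variation modulus of \citet{rohde} and \citet{duchiruan}. Higher ranks supply the dependence on the dimension.
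\item \textbf{Passes and budgets:} Over an ellipsoid, with the design known, interaction and repeated passes improve on \eqref{eq:linear} by a factor of at most $500$. Up to this factor the budgets matter only through $S$.
\item \textbf{Other parameter sets:} Standard Gaussian moment bounds give $\tau^2\le q$ for an $\ell_q$-ball with $q\ge2$, and $\tau^2\le C\log(2m)$ for an intersection of $m$ symmetric slabs.
\end{itemize}
\end{remark}

For the parameter error, \eqref{eq:omega} reduces to a single number attached to the design:
\begin{equation}\label{eq:gamma}
\Gamma=\sup_{\Omega\succeq0,\ \Omega\ne0}\frac{(\tr\Omega)^{3/2}}{\E\|\Omega^{3/2}X\|}\in(0,\infty].
\end{equation}
Indeed, for $W=I$ and $\Omega=t\Omega_1$ with $\tr\Omega_1=1$, the constraints read $t\le1$ and $\sqrt{tS}\,\E\|\Omega_1^{3/2}X\|\le1$.

\begin{corollary}\label{cor:gamma}
If $\Theta$ is the Euclidean unit ball, $W=I$ and Condition~\ref{con:1} holds, then
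\[
\frac1{100}\min\Big\{1,\frac{\Gamma^2}S\Big\}\le\mathcal R\le5\min\Big\{1,\frac{\Gamma^2}S\Big\}.
\]
\end{corollary}

For $d=1$ we have $1/\Gamma=\E|X|$, which is the $L^1$-information of \citet{duchiruan} for this model.

\subsection{Unknown designs}

The matrices in Theorem~\ref{thm:minimax} depend on the design, and private knowledge of a $d\times d$ matrix might be expected to cost far more than knowledge of $\theta^*$. For the parameter error the extra cost is at most logarithmic.

\begin{theorem}\label{thm:adapt}
Assume Condition~\ref{con:2} and run \eqref{eq:msg}--\eqref{eq:sgd} with budgets in $(0,1]$.
\begin{enumerate}
\item[(i)] For every design, every $n$ and every nonzero $W\succeq0$,
\[
\E\,\frac{\|\theta_n-\theta^*\|_W^2}{\tr(W\Omega_n)}\le41\,(1+S\zeta^2).
\]
\item[(ii)] There is a universal constant $C$ such that, if $S\ge C\Gamma^2\log^2(2d)$, then
\[
\E\|\hat\theta_n-\theta^*\|^2\le C\,\Gamma^2\Big(\frac1S+\zeta^2\Big).
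\]
\end{enumerate}
\end{theorem}

\begin{remark}
Take $\zeta=0$.
\begin{itemize}
\item \textbf{Optimality:} Above the threshold, part (ii) matches Corollary~\ref{cor:gamma}, whose lower bound applies to protocols that know the design. Below it, $\mathcal R\ge c/\log^2(2d)$ while the squared error is at most $4$. The algorithm is therefore never worse than optimal by more than a factor $C\log^2(2d)$.
\item \textbf{Step size:} Only $d$ and the budgets are needed. There is no decay exponent or strong convexity constant to choose.
\item \textbf{Inference:} The matrix $\Omega_n$ is observed. By part (i) and Markov's inequality, the interval $h^\top\theta_n\pm(41\,h^\top\Omega_nh/\alpha)^{1/2}$ covers $h^\top\theta^*$ with probability at least $1-\alpha$, for any fixed $h$ and any sample size.
\end{itemize}
\end{remark}

Restarting the algorithm removes the restriction to the unit ball.

\begin{corollary}\label{cor:radius}
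Suppose that $\|X\|\le1$, $\E(Y\mid X)=X^\top\theta^*$, $|Y-X^\top\theta^*|\le1$, and $\|\theta^*\|\le r$ for a known $r\ge2$. There is a private one-pass protocol, not depending on the design, with $\E\|\hat\theta-\theta^*\|^2\le C\Gamma^2/S$ whenever $S\ge C\Gamma^2\log^2(2d)\log^2(r+S)$. In this range the rate is optimal for every design.
\end{corollary}

For nonlinear models we obtain the same rate, but only after a polynomial threshold.

\begin{corollary}\label{cor:glm}
Suppose that $\|X\|\le1$, $|Y|\le1$, $\|\theta^*\|\le1$ and $\E(Y\mid X)=\psi(X^\top\theta^*)$. Here $\psi:[-1,1]\to[-1,1]$ is known, $0<c_\psi\le\psi'\le1$ and $|\psi''|\le1$. There is a private one-pass protocol, not depending on the design, with $\E\|\hat\theta-\theta^*\|^2\le C_\psi\Gamma^2/S$ whenever $S\ge C\Gamma^{12}$. The constant $C_\psi$ depends only on $c_\psi$. For $Y\in\{-1,1\}$, every private protocol has maximum risk at least $\min\{1,\Gamma^2/S\}/100$.
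\end{corollary}

Logistic regression is the case $\psi(t)=\tanh(t/2)$. Linear regression with $N(0,1)$ errors is also covered: apply the upper bound to $\sign Y$, and take the lower bound from Proposition~\ref{prop:lower} in the Appendix.

\subsection{Summary of theoretical results}

Table~\ref{tab} collects the rates. Each has a matching lower bound for every design that satisfies the stated boundedness conditions.

\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
Model & Loss & Design & Risk & Range of $S$\\
\midrule
Linear, ellipsoid & any $W$ & known & $\omega$ & all\\
Linear, unit ball & Euclidean & unknown & $\Gamma^2/S$ & $S\gtrsim\Gamma^2\log^2(2d)$\\
Linear, radius $r$ & Euclidean & unknown & $\Gamma^2/S$ & $S\gtrsim\Gamma^2\log^2(2d)\log^2(r+S)$\\
Logistic, unit ball & Euclidean & unknown & $\Gamma^2/S$ & $S\gtrsim\Gamma^{12}$\\
\bottomrule
\end{tabular}
\caption{Risks up to universal constants, for bounded data and budgets at most one.}\label{tab}
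\end{table}

\section{Examples}\label{sec:ex}

Let $\Theta$ be the unit ball, and write $\Sigma=\E XX^\top$. Given positive numbers $\lambda_j$ with $\sum_j\lambda_j\le1$, we compare two designs that both have $\Sigma=\diag(\lambda_j)$. In the \emph{sign design}, the coordinates of $X$ are independent and uniform on $\{\pm\sqrt{\lambda_j}\}$. In the \emph{categorical design}, $X$ is the $j$th basis vector with probability $\lambda_j$, and is zero with the remaining probability.

\begin{proposition}\label{prop:ex}
(i) If $\|X\|\le1$ and $\Sigma\succ0$, then
\[
(\tr\Sigma^{-1/2})^2\le\Gamma^2\le\tr\Sigma^{-2}.
\]
The sign design attains the lower value, and the categorical design attains the upper value.

(ii) Let $W=\Sigma$ and $\lambda_j\asymp j^{-2\alpha}$ with $\alpha>1/2$. If $S\ge1$ and $d$ is at least a large multiple of $S$, then $\mathcal R\asymp S^{-\alpha/(\alpha+1)}$ for the sign design and $\mathcal R\asymp S^{-2\alpha/(4\alpha+1)}$ for the categorical design. The constants depend only on $\alpha$ and on the constants in the decay assumption.
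\end{proposition}

\begin{example}[Euclidean Mallows weights]
In the sign design $\|X\|$ is constant, so a weight that depends only on $\|x\|$ has no effect. With such a weight and equal budgets, the privacy term in the limiting covariance of \citet[Corollary~1]{shi} contributes a risk of order $\tr\Sigma^{-2}/S$. The minimax risk is of order $(\tr\Sigma^{-1/2})^2/S$ for large $S$. If one eigenvalue $\lambda$ tends to zero, the ratio grows like $1/\lambda$, already for $d=2$. In the categorical design, by contrast, $\tr\Sigma^{-2}/S$ is the optimal order.
\end{example}

\begin{example}[Information weights]
For large $S$, the complexity measure of \citet{chen} is $\tr U^2/S$, where $U$ solves $\E\{UXX^\top U/\|UX\|\}=I$. In the sign design $U=\sqrt d\,\Sigma^{-1/2}$, so $\tr U^2=d\tr\Sigma^{-1}$. If one eigenvalue tends to zero, then $\tr U^2/\Gamma^2\to d$. These weights divide a user's budget equally among the coordinates. The optimal division gives coordinate $j$ a share proportional to $\lambda_j^{-1/2}$.
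\end{example}

\section{Conclusion}\label{sec:con}

For bounded, well-specified linear regression over an ellipsoid, with budgets at most one, Mallows weights and Gaussian noise are optimal up to a universal constant for every design and sample size. For Euclidean loss, a suitable weight is $1/\|\Omega^{3/2}x\|$, where $\Omega$ tracks the current error covariance, and it can be learned in the same single pass.

Several questions remain open. We do not know whether the factor $\log^2(2d)$ in the threshold is necessary, or whether the threshold for logistic regression can be lowered to about $\Gamma^2$. Our bounds for general quadratic losses assume a known design. The constants in Theorem~\ref{thm:adapt} are large, each update costs $O(d^3)$ operations, and we have not evaluated the algorithm numerically.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:priv}}

In \eqref{eq:linear}, $\|w(x)Mxy\|\le1$, so Proposition~\ref{prop:gdp} applies with $b=2$.

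For \eqref{eq:msg}, work in the eigenbasis of $\Omega$ and drop the user index. For $j\le k$,
\[
H_{jk}=\sigma_k\phi_jx_k,\qquad H_{kj}=(\sigma_k/\sigma_j)^2H_{jk}.
\]
Hence the vector with entries $(H+H^\top)_{jk}/(2\sigma_k)$, $j\le k$, has norm at most $\|\phi\|\|x\|\le1$. The vector $\phi(x^\top\theta-y)/(1+\|\theta\|)$ also has norm at most one. Their concatenation ranges over a set of diameter at most $2\sqrt2<3$. The message is a public rescaling of this concatenation plus $N(0,9I/\mu_i^2)$ noise, so it is $\mu_i$-GDP given the past. Earlier messages do not involve $D_i$, and later ones are post-processing once the other records are fixed. \qed

\subsection{The lower bound in Theorem~\ref{thm:minimax}}

We prove a more general statement. Theorem~\ref{thm:minimax} uses $f(y\mid t)=(1+yt)/2$ on $y\in\{-1,1\}$, with counting measure.

\begin{proposition}\label{prop:lower}
Let $X$ be bounded, and let $Y$ have conditional density $f(\cdot\mid X^\top\theta)$ given $X$. Suppose that $t\mapsto f(\cdot\mid t)$ is continuously differentiable in $L^1$, with $\int|\dot f(y\mid t)|\,dy\le1$, on an interval that almost surely contains $X^\top\theta$ for all $\theta\in\Theta$. Then every private local protocol and every estimator satisfy
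\[
\sup_{\theta\in\Theta}\E\|\hat\theta-\theta\|_W^2\ge\frac{\omega}{100\tau^2}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the prior.} Let $\Omega$ attain the maximum in \eqref{eq:omega}; we may assume $\omega>0$. Write $\Omega=16\tau^2AA^\top$, where $A$ has full column rank, and put $Q=A^\top WA$. Since $\|QA^\top x\|=(4\tau)^{-3}\|\Omega^{1/2}W\Omega x\|$ and $\tau\ge1$,
\begin{equation}\label{eq:Q}
\tr Q=\frac{\omega}{16\tau^2},\qquad \sqrt S\,\E\|QA^\top X\|\le\frac{\tr Q}4 .
\end{equation}
Parametrize $\theta=Au$, and let $\nu(u)=\|Au\|_\Theta$. For a standard normal $\xi$ we have $\E\nu(\xi)^2\le1/16$. As $\nu$ is a supremum of linear functionals, this also shows that $\nu$ is $\frac14$-Lipschitz. With $\varphi$ the standard normal density, take the prior
\[
\pi(u)=\varphi(u)\{1-\nu(u)\}_+^2/z_0,\qquad z_0=\E\{1-\nu(\xi)\}_+^2\ge(3/4)^2 .
\]
It is Lipschitz and supported on the compact set $\{Au\in\Theta\}$. Since $\nabla\log\pi=-u-2\nabla\nu/(1-\nu)$, every unit vector $a$ satisfies
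\begin{equation}\label{eq:prior}
\{\E(a^\top\nabla\log\pi)^2\}^{1/2}\le z_0^{-1/2}\big(1+\tfrac12\big)\le2 .
\end{equation}
Projecting $W^{1/2}\hat\theta$ onto the convex set $W^{1/2}A\{\nu\le1\}$ does not increase the loss. We may therefore assume that $\hat\theta=A\hat u$ with $\hat u$ bounded. The Bayes risk is then $\tr(QV)$, where $V=\E(\hat u-u)(\hat u-u)^\top$.

\emph{Step 2: the effect of privacy.} Fix $u$, and let $\bar k_i(Z)$ be the average of $k_i(Z,\cdot)$ over a record drawn under $u$. The transcript has density $\prod_i\bar k_i$. Put
\[
h_i(Z;x,y)=k_i(Z,(x,y))/\bar k_i(Z)-1 .
\]
By privacy, the laws of $Z$ for all data sets are mutually absolutely continuous. So $1+h_i$ is the likelihood ratio of the law of $Z$ given $D_i=(x,y)$ to its unconditional law. Proposition~\ref{prop:gdp} and the joint convexity of $\chi^2$ give $\E_uh_i=0$ and $\E_uh_i^2\le e^{\mu_i^2}-1\le2\mu_i^2$. For $i\ne j$, the product $(1+h_i)(1+h_j)$ is the likelihood ratio given $D_i=D_j=(x,y)$. It has mean one, so $\E_uh_ih_j=0$. Thus $h=\sum_ih_i$ satisfies $\E_uh=0$ and $\E_uh^2\le2S$ for every $(x,y)$. By Minkowski's inequality,
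\[
\Phi_x(u,Z)=\int h(Z;x,y)\,\dot f(y\mid x^\top Au)\,dy\qquad\text{satisfies}\qquad\E\Phi_x^2\le2S .
\]

\emph{Step 3: integration by parts.} The mean $\E_u\hat u$ is the integral of a bounded function of the records against their product law. Differentiate one factor at a time. Using $\int\dot f\,dy=0$ and $\E_uh=0$, and writing $P_X$ for the design, we find
\[
\partial_u\E_u\hat u=\int\E_u\{(\hat u-u)\Phi_x\}\,x^\top A\;P_X(dx).
\]
The Jacobian of $\pi(u)(\E_u\hat u-u)$ integrates to zero. Hence
\[
I=\int\E\{(\hat u-u)\Phi_x\}\,x^\top A\;P_X(dx)+\E\{(\hat u-u)(\nabla\log\pi)^\top\}.
\]
This identity shows that $V$ is nonsingular. The coordinates of $\mathsf e=V^{-1/2}(\hat u-u)$ are orthonormal in $L^2$, so Bessel's inequality gives $\|\E(\mathsf e\,\Phi_x)\|\le\sqrt{2S}$. Multiply the identity by $V^{-1/2}$ on the left and by $Q$ on the right, and take traces. By the Cauchy--Schwarz inequality, \eqref{eq:prior} and \eqref{eq:Q},
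\[
\tr(QV^{-1/2})\le\sqrt{2S}\,\E\|QA^\top X\|+2\tr Q\le\tfrac52\tr Q .
\]
Finally apply Jensen's inequality to $t\mapsto t^{-1/2}$ in an eigenbasis of $V$, with weights $Q_{jj}/\tr Q$. This gives $\tr(QV)\ge\frac4{25}\tr Q=\omega/(100\tau^2)$.
\end{proof}

\subsection{The upper bound in Theorem~\ref{thm:minimax}}

For a measurable map $\phi$ with values in a Euclidean unit ball, put $B_\phi=\E\{\phi(X)X^\top\}$. Define
\[
\mathcal L(K,B,\Omega)=\tr\{W(I-KB)\Omega(I-KB)^\top\}+\tr(WKK^\top)/S .
\]
Let $B_M=\E\{w(X)MXX^\top\}$. The message $Z_i$ in \eqref{eq:linear} has mean $B_M\theta^*$ and covariance at most $5I/\mu_i^2$. Therefore
\begin{equation}\label{eq:linrisk}
\E\|\hat\theta_{M,K}-\theta^*\|_W^2\le5\max_{\Omega\in\cO}\mathcal L(K,B_M,\Omega).
\end{equation}

\emph{Step 1: a saddle point.} Let $\cJ$ be the set of all matrices $B_\phi^\top B_\phi$. It is convex, because two maps can be stacked as $(\sqrt t\,\phi_1,\sqrt{1-t}\,\phi_2)$. By the polar decomposition of $B_\phi$, maps into $\R^d$ suffice. These maps form a weakly compact subset of $L^2(P_X)$, so $\cJ$ is compact. The set $\cO$ is also compact and convex. Put
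\[
P(\Omega,J)=\Omega^{1/2}(I+S\Omega^{1/2}J\Omega^{1/2})^{-1}\Omega^{1/2}.
\]
When $J=B^\top B$, this is the posterior covariance of $\theta\sim N(0,\Omega)$ given $B\theta+N(0,I/S)$. Hence $\tr\{WP(\Omega,J)\}=\min_K\mathcal L(K,B,\Omega)$. This function is continuous, concave in $\Omega$ as a minimum of affine functions, and convex in $J$. By the minimax theorem \citep{sion}, it has a saddle point $(\Omega_*,J_*)$ on $\cO\times\cJ$. Write $J_*=B_*^\top B_*$ and $P=P(\Omega_*,J_*)$.

\emph{Step 2: $P$ is feasible in \eqref{eq:omega}.} Since $0\preceq P\preceq\Omega_*$, we have $P\in\cO$. The derivative of $J\mapsto\tr\{WP(\Omega_*,J)\}$ at $J_*$ in a direction $J'$ is $-S\tr(WPJ'P)$. Also $SPJ_*P\preceq P$. The optimality of $J_*$ therefore gives
\[
\tr(WPJP)\le\tr(WPJ_*P)\le\tr(WP)/S\qquad\text{for all }J\in\cJ .
\]
Let $\phi(x)$ be the unit vector in the direction of $P^{1/2}WPx$, or zero if that vector vanishes. Then
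\[
\E\|P^{1/2}WPX\|=\tr(P^{1/2}WPB_\phi^\top)\le\|W^{1/2}P^{1/2}\|_F\,\|W^{1/2}PB_\phi^\top\|_F\le\frac{\tr(WP)}{\sqrt S}.
\]
So $\tr(WP)\le\omega$. The function $\mathcal L$ is convex in $K$ and affine in $\Omega$, and a second use of the minimax theorem gives
\begin{equation}\label{eq:saddle}
\inf_K\max_{\Omega\in\cO}\mathcal L(K,B_*,\Omega)=\max_{\Omega\in\cO}\tr\{WP(\Omega,J_*)\}=\tr(WP)\le\omega .
\end{equation}

\emph{Step 3: Mallows weights suffice.} Let $\rho$ be Huber's function, equal to $t^2/2$ on $[0,1]$ and to $t-1/2$ beyond. For $\lambda>0$, let $M$ minimize
\[
\E\rho(\|MX\|)-\tr(MB_*^\top)+\lambda\|M\|_F^2 .
\]
Since $\tr(MB_*^\top)\le\E\|MX\|\le\E\rho(\|MX\|)+1/2$, comparison with $M=0$ gives $\lambda\|M\|_F^2\le1/2$. Stationarity gives $B_M-B_*=-2\lambda M$, so $\|B_M-B_*\|_F\le\sqrt{2\lambda}$. For each fixed $K$, let $\lambda\to0$ in \eqref{eq:linrisk}, and then apply \eqref{eq:saddle}. \qed

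\subsection{Proof of Theorem~\ref{thm:adapt}}

Let $\cG_i$ be generated by $X_1,\Xi_1,\dots,X_i,\Xi_i$. The matrix $\Omega_i$ is $\cG_i$-measurable, because its recursion involves neither the responses nor the iterates. When we study step $i$ we drop the index from $\mu,\eta,v,\phi,H,N,\Xi$, and we write $\Omega=\Omega_{i-1}$, $T=\tr\Omega$ and
\[
s=s_i=\frac{\mu^2}S,\qquad \beta=\eta(\|\Xi\|+4\sqrt T).
\]
We will use the relations
\begin{equation}\label{eq:basic}
\sum_is_i=1,\qquad \frac{\eta^2}{\mu^2}=\frac s{400(1+T)},\qquad \|H\|\le\sqrt T,\qquad \eta\sqrt T\le\frac1{20}.
\end{equation}

\begin{lemma}\label{lem:noise}
Given $\cG_{i-1}$, the variable $\beta$ has sub-Gaussian norm at most $C\sqrt v$. Moreover, there is a universal constant $c_0$ such that
\[
\E(e^{t\beta}-t\beta\mid\cG_{i-1})\le\exp(c_0t^2v)\qquad\text{for all }t\ge0 .
\]
\end{lemma}

\begin{proof}
In the eigenbasis of $\Omega$, write $\Xi=U+U^\top$ with $U$ upper triangular. Let $U_l$ consist of the columns $2^l\le k<2^{l+1}$. It has fewer than $2^{l+1}$ nonzero rows, and its entries are independent centered Gaussians with standard deviation at most $6\sigma_{2^l}/\mu$. The usual bound for Gaussian matrices \citep{vershynin} gives $\E\|U_l\|^2\le C2^l\sigma_{2^l}^2/\mu^2$. Since the $\sigma_k$ decrease, $\sum_l2^l\sigma_{2^l}^2\le2T$. Therefore
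\[
\E\|U\|^2\le\sum_l\E\|U_l\|^2\le CT/\mu^2 .
\]
Also $\|U\|$ is a $(6\sqrt T/\mu)$-Lipschitz function of standard normal variables. Gaussian concentration and $\mu\le1$ give the first claim.

For the second, note that $e^x-x\le2\cosh x-1\le\cosh2x$. The mean of $\cosh(2t\beta)$ is the moment generating function at $2t$ of $\beta$ times an independent random sign, which is a centered sub-Gaussian variable.
\end{proof}

Let $\Delta_i=\theta_i-\theta^*$, and define
\[
V_i=\E(\Delta_i\Delta_i^\top\mid\cG_i),\qquad R_i=\Omega_i^{-1/2}V_i\Omega_i^{-1/2},\qquad y_i=(\kappa^p+\tr R_i^p)^{1/p},
\]
where $\kappa=1+S\zeta^2$. Then $V_i\preceq y_i\Omega_i$ and $y_i\ge1$. The next lemma shows that $\Omega_n$ does not understate the error, although the weights were chosen adaptively. Controlling a random matrix product through a Schatten norm of order $\log d$ follows \citet{huang}.

\begin{lemma}\label{lem:track}
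$(\E y_n^p)^{1/p}\le2e^3\kappa$.
\end{lemma}

\begin{proof}
Write $Y_i=X_i^\top\theta^*+b+\epsilon$. Here $b$ is a function of $X_i$ with $|b|\le\zeta$, while $\E(\epsilon\mid X_i)=0$ and $\E(\epsilon^2\mid X_i)\le1$. With $L=I-\eta H$, the update becomes
\[
\Omega^{-1/2}\Delta_i=\big(L\Omega^{-1/2}\Delta_{i-1}+\eta b\phi\big)+\eta\Big\{\epsilon\phi-\frac{3(1+\|\theta_{i-1}\|)}\mu\xi_i\Big\}.
\]
The second term is centered given the whole past together with $(X_i,\Xi)$. Given $\cG_{i-1}$, the pair $(X_i,\Xi)$ is independent of $\Delta_{i-1}$, so $\E(\Delta_{i-1}\Delta_{i-1}^\top\mid\cG_i)=V_{i-1}$. Write $R=R_{i-1}$. We have $(1+\|\theta_{i-1}\|)^2\le8+2\|\Delta_{i-1}\|^2$ and $\tr V_{i-1}\le T\|R\|$. Consequently, by \eqref{eq:basic},
\begin{align*}
\Omega^{-1/2}V_i\Omega^{-1/2}
&\preceq(1+s)LRL^\top+\Big\{(1+s^{-1})\eta^2\zeta^2+\frac{\eta^2}{\mu^2}(73+18T\|R\|)\Big\}I\\
&\preceq(1+s)LRL^\top+\frac{73s}{400}(\kappa+\|R\|)I .
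\end{align*}
Since $LL^\top\succeq(19/20)^2I$, the right side is at most $L\tilde RL^\top$, where
\[
\tilde R=(1+s)R+\frac s4(\kappa+\|R\|)I
\]
is $\cG_{i-1}$-measurable.

Put $G=L^\top e^{\eta N}L\succ0$, and recall that $\Omega_i^{-1}=e^{-c_0pv}\Omega^{-1/2}e^{\eta N}\Omega^{-1/2}$. The trace of a $p$th power is monotone on positive semidefinite matrices. The inequality of \citet{lieb} states that $\tr(AB)^p\le\tr(A^pB^p)$ for $A,B\succeq0$. Together they give
\begin{equation}\label{eq:LT}
\tr R_i^p\le e^{-c_0p^2v}\tr(G\tilde R)^p\le e^{-c_0p^2v}\tr(G^p\tilde R^p).
\end{equation}

Expand $G^p$ as a power series in $\eta$. The constant term is $I$ and the linear term is $p\eta(N-H-H^\top)=p\eta\Xi$. The norm of each coefficient is at most the corresponding coefficient of $\exp\{p\eta(\|N\|+2\|H\|)\}$, and $\eta(\|N\|+2\|H\|)\le\beta$.  Hence
\[
\|G^p-I-p\eta\Xi\|\le e^{p\beta}-1-p\beta .
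\]
As $\Xi$ is centered, Lemma~\ref{lem:noise} gives $\E(G^p\mid\cG_{i-1})\preceq e^{c_0p^2v}I$. By \eqref{eq:LT}, $\E(\tr R_i^p\mid\cG_{i-1})\le\tr\tilde R^p$.

Minkowski's inequality and $d^{1/p}\le e$ give
\[
(\kappa^p+\tr\tilde R^p)^{1/p}\le(1+s)y_{i-1}+\frac s2\,d^{1/p}y_{i-1}\le(1+3s)y_{i-1}.
\]
So $\E y_i^p\le e^{3ps_i}\E y_{i-1}^p$. The lemma follows from $\sum_is_i=1$ and $y_0\le2\kappa$.
\end{proof}

Since $\E(\|\Delta_n\|_W^2\mid\cG_n)\le y_n\tr(W\Omega_n)$ and $2e^3<41$, part (i) follows. It remains to show that $\Omega_n$ is small. Write $T_i=\tr\Omega_i$ and $\Lambda=\sqrt S/\Gamma$.

\begin{lemma}\label{lem:trace}
There is a universal constant $C_1$ such that, if $\Lambda\ge C_1p$, then
\[
\Pr\{T_n>(160/\Lambda)^2\}\le e^{-c\Lambda^2}.
\]
\end{lemma}

\begin{proof}
Put $q=\{T/(1+T)\}^{1/2}$, so that $v=sq^2/400$ and $\eta\sqrt T/\Gamma=sq\Lambda/20$. Let
\[
\delta_i=\log\frac{T_i}{T}=c_0pv+\log\frac{\tr(\Omega e^{-\eta N})}T .
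\]
Then $|\delta_i-c_0pv|\le\eta\|N\|\le\beta$. Using $\log x\le x-1$, we also get
\[
\delta_i\le c_0pv-\frac{\eta\tr(\Omega N)}T+e^\beta-1-\beta .
\]
By the choice of $\phi$, we have $\tr(\Omega H)=X_i^\top\Omega^{3/2}\phi=\|\Omega^{3/2}X_i\|$. Definition \eqref{eq:gamma} therefore gives
\[
\E\{\tr(\Omega N)\mid\cG_{i-1}\}\ge2T^{3/2}/\Gamma .
\]
This is the only property of the design, beyond boundedness, that the proof uses. By Lemma~\ref{lem:noise} and $v\le1$, if $C_1$ is large enough,
\begin{equation}\label{eq:drift}
\E(\delta_i\mid\cG_{i-1})\le-\frac{sq\Lambda}{10}+Cpsq^2\le-\frac{sq\Lambda}{20}.
\end{equation}

Consider the increasing concave function $F(\ell)=\ell-2e^{-\ell/2}$. Its slope $a_i=F'(\log T)=1+T^{-1/2}$ satisfies $1\le qa_i\le\sqrt2$. By concavity, $F(\log T_i)\le F(\log T_{i-1})+a_i\delta_i$. Summing and using \eqref{eq:drift} and $T_0=d$,
\[
F(\log T_n)\le\log d-\frac\Lambda{20}+\mathcal M,\qquad
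\mathcal M=\sum_ia_i\{\delta_i-\E(\delta_i\mid\cG_{i-1})\}.
\]
By Lemma~\ref{lem:noise}, the $i$th summand of $\mathcal M$ is conditionally centered and sub-Gaussian, with variance proxy $Ca_i^2v_i\le Cs_i$. Hence $\Pr(\mathcal M>\Lambda/80)\le e^{-c\Lambda^2}$. Taking $C_1\ge80$ ensures $\log d\le\Lambda/80$. Outside the exceptional event,
\[
\frac\Lambda{40}\le-F(\log T_n)=\log\frac1{T_n}+\frac2{\sqrt{T_n}}\le\frac4{\sqrt{T_n}} .\qedhere
\]
\end{proof}

The hypothesis of part (ii) implies $\Lambda\ge C_1p$ when $C$ is large. Projection onto the unit ball gives
\[
\E(\|\hat\theta_n-\theta^*\|^2\mid\cG_n)\le\min(4,y_nT_n)\le4y_n\min(1,T_n).
\]
Lemma~\ref{lem:trace} gives $\E\min(1,T_n)^2\le C\Lambda^{-4}$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:track}, with $p\ge2$, the risk is at most $C\kappa/\Lambda^2=C\Gamma^2(1/S+\zeta^2)$. \qed

\subsection{Proofs of Corollaries~\ref{cor:radius} and~\ref{cor:glm}}

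Taking $\Omega=I$ and $\Omega=hh^\top$ in \eqref{eq:gamma} shows that, when $\|X\|\le1$,
\begin{equation}\label{eq:crude}
\Gamma\ge d^{3/2},\qquad \E(h^\top X)^2\ge\|h\|^2/\Gamma^2 .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:radius}]
Given a center $\bar\theta$ and a radius $\varrho\ge1$, run the algorithm on the responses $(Y-X^\top\bar\theta)/(2\varrho)$, clipped to $[-1,1]$, and transform the output back. This is always private. If $\|\theta^*-\bar\theta\|\le\varrho$, no clipping occurs and Condition~\ref{con:2} holds with $\zeta=0$.

Let $k=\lceil\log_2r\rceil$ and $m=\lceil C'\log(r+S)\rceil$. Form $km$ consecutive groups of users, each with total squared budget between $S/(4km)$ and $S/(2km)$. This is possible because the hypothesis gives $S\ge4km$ when $C$ is large compared with $C'$. Start with $\bar\theta=0$ and $\varrho=2^k$, and run $k$ epochs of $m$ groups each.

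Suppose that $\|\theta^*-\bar\theta\|\le\varrho$ at the start of an epoch. By Theorem~\ref{thm:adapt} and Markov's inequality, each group's estimate is within $\varrho/6$ of $\theta^*$ with probability at least $3/4$. By Hoeffding's inequality, this holds for more than half of the groups except with probability $e^{-m/8}$. Take as the next center any estimate that is within $\varrho/3$ of more than half of the estimates, keeping the old center if there is none. On the good event the new center is within $\varrho/2$ of $\theta^*$. Now halve $\varrho$.

After $k$ epochs $\varrho=1$. Make one more run on the remaining users, whose squared budgets sum to at least $S/2$, and project onto the ball of radius $r$. The risk is at most $C\Gamma^2/S+4r^2ke^{-m/8}$, and the last term is at most $1/S$ for large $C'$.

For the lower bound, halve $Y$ and $\theta^*$ in Corollary~\ref{cor:gamma}. The resulting models satisfy the present assumptions.
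\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:glm}]
The lower bound is Proposition~\ref{prop:lower} with $f(y\mid t)=\{1+y\psi(t)\}/2$.

For the upper bound, split the stream into two parts, each with total squared budget at least $S/3$. On the first part run ordinary LDP-SGD from the origin, projected onto the unit ball. Use the step $\gamma\mu_i^2$, with $\gamma=S^{-3/4}$, and the $\mu_i$-GDP gradient
\[
g=X_i\{\psi(X_i^\top\theta_{i-1})-Y_i\}+4\xi_i/\mu_i .
\]
Let $\Delta=\theta_{i-1}-\theta^*$. Squaring the usual one-step inequality gives
\[
\|\theta_i-\theta^*\|^4\le\|\Delta\|^4-4\gamma\mu_i^2\|\Delta\|^2\Delta^\top g+10\gamma^2\mu_i^4\|\Delta\|^2\|g\|^2+2\gamma^4\mu_i^8\|g\|^4 .
\]
Put $m=c_\psi/\Gamma^2\le1$. Given the past, $\E\Delta^\top g\ge m\|\Delta\|^2$ by \eqref{eq:crude}, and $\E\|g\|^4\le Cd^2/\mu_i^4$. Young's inequality for the third term then yields
\[
\E\|\theta_i-\theta^*\|^4\le(1-\gamma m\mu_i^2)\,\E\|\Delta\|^4+C\gamma m\mu_i^2(\gamma d/m)^2 .
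\]
The last iterate $\bar\theta$ therefore satisfies
\[
\E\|\bar\theta-\theta^*\|^4\le e^{-\gamma mS/3}+C(\gamma d/m)^2\le C_\psi/S .
\]
The last step uses $d\le\Gamma^{2/3}$ and $\Gamma\le S^{1/12}$, which give $\gamma mS\ge c_\psi S^{1/12}$ and $\gamma d/m\le S^{-1/2}/c_\psi$.

On the second part run \eqref{eq:msg}--\eqref{eq:sgd} with the responses
\[
\frac{c_\psi}2\cdot\frac{Y-\psi(X^\top\bar\theta)}{\psi'(X^\top\bar\theta)}\in[-1,1].
\]
Given $\bar\theta$, Taylor's theorem shows that Condition~\ref{con:2} holds with parameter $c_\psi(\theta^*-\bar\theta)/2$ and $\zeta=\|\theta^*-\bar\theta\|^2/4$. The threshold of Theorem~\ref{thm:adapt} is met by \eqref{eq:crude}. Multiply the output by $2/c_\psi$ and add $\bar\theta$. The risk is at most $C_\psi\Gamma^2(1/S+\E\zeta^2)$, and $\E\zeta^2\le C_\psi/S$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ex}}

(i) By Jensen's inequality, $\E\|\Omega^{3/2}X\|\le\{\tr(\Omega^3\Sigma)\}^{1/2}$. Taking $\Omega=\Sigma^{-1/2}$ gives $\Gamma\ge\tr\Sigma^{-1/2}$.

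Next let $\|\phi\|\le1$, with $B_\phi$ invertible. H\"older's inequality for Schatten (quasi-)norms gives
\[
(\tr\Omega)^{3/2}=\|\Omega^{3/2}\|_{S_{2/3}}\le\|B_\phi^{-1}\|_F\,\|B_\phi\Omega^{3/2}\|_{S_1}\le\|B_\phi^{-1}\|_F\,\E\|\Omega^{3/2}X\|.
\]
So $\Gamma\le\|B_\phi^{-1}\|_F$, and $\phi(x)=x$ gives $\Gamma^2\le\tr\Sigma^{-2}$. In the sign design, take $\phi_j(x)=\sqrt{t_j}\sign x_j$ with $t_j=\lambda_j^{-1/2}/\tr\Sigma^{-1/2}$. Then $\|B_\phi^{-1}\|_F=\tr\Sigma^{-1/2}$. In the categorical design, $\Omega=\Sigma^{-2}$ has $\E\|\Omega^{3/2}X\|=\tr\Sigma^{-2}$, so $\Gamma^2\ge\tr\Sigma^{-2}$.

(ii) For the lower bounds, let $\Omega$ be $1/k$ times the projection onto the coordinates $k<j\le2k$. Then $\tr(W\Omega)\asymp k^{-2\alpha}$. The quantity $\E\|\Omega^{1/2}W\Omega X\|$ is of order $k^{-3\alpha-1}$ in the sign design and $k^{-4\alpha-1/2}$ in the categorical design. So $\Omega$ is feasible in \eqref{eq:omega} when $k$ is a large multiple of $S^{1/(2\alpha+2)}$, respectively $S^{1/(4\alpha+1)}$. Theorem~\ref{thm:minimax} gives the lower bounds.

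For the upper bounds, estimate the first $k$ coordinates without bias by \eqref{eq:linear}, and set the others to zero. The squared bias is $O(k^{-2\alpha})$. In the sign design take $M_{jj}=(k\lambda_j)^{-1/2}$ and $K_{jj}=(k/\lambda_j)^{1/2}$ for $j\le k$, with all other entries zero. The variance is $O(k^2/S)$. In the categorical design take $M=I$ and $K_{jj}=1/\lambda_j$ for $j\le k$. The variance is $O(k^{2\alpha+1}/S)$. The same values of $k$ give the stated rates. \qed

\end{document}
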